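# The Price of Lossy Graph Autoencoding with Edge-Wise Decoders: A Factor 2/e per Undecided Tree Edge

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent diffusion for graphs rests on the premise that the autoencoder must be nearly lossless. We determine how far this premise can be relaxed for decoders that output one probability per node pair, with no restriction on the encoder, the latent dimension, or the latent generative model. Suppose that edges are sampled independently given the latent, and that only trees are accepted. If the latent leaves $D$ edges of the accepted tree undecided on average, then the acceptance probability is at most $(2/\mathrm e)^D$. Likewise, for every distribution on trees, the evidence lower bound loses at least $1-\log 2$ nats per undecided edge. Both constants are optimal. For uniform labeled trees on $n$ nodes, we obtain the whole trade-off: the best acceptance probability after saving a fraction $\delta$ of the latent information is $(2/\mathrm e)^{\delta n+o(n)}$. The proofs use a sharp bound on the entropy of an arbitrary random spanning tree in terms of its edge marginals. A weaker obstruction, with a non-sharp constant, holds for nearly triangulated 2-connected planar graphs. For uniform DAGs there is none.

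## 1 Introduction

Latent diffusion for images owes much of its efficiency to discarding detail. Siraudin and Morris [1] argue that graphs offer no such freedom, because one wrong edge can make a sample invalid. Their Laplacian Graph Variational Autoencoder (LG-VAE) is designed around this view. It reconstructs about 98% of test trees exactly, whereas two earlier autoencoders get over 97% of the entries right and reconstruct no tree.

However, a wrong edge need not be an invalid edge. An encoder could forget part of a tree and let the decoder fill in a different, equally plausible part. The latent would then carry less information, and the diffusion model would have less to generate. Neither the argument nor the experiments in [1] exclude this improvement. We therefore ask three questions.

**(Q1)** How much loss is compatible with valid samples, or with a good evidence lower bound (ELBO)?
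**(Q2)** How much compression does this loss buy?
**(Q3)** Do the structural constraints considered in [1], namely being a tree, planar, or a DAG, behave alike?

**Present work** We study all decoders that, like that of LG-VAE, output one probability per node pair. Our results are as follows.

1. For every distribution on trees, each edge left undecided by the latent costs at least $1-\log2$ nats of ELBO. With independently sampled edges, it costs a factor $2/\mathrm e$ in validity. Both constants are optimal. Argmax decoding makes at most seven expected errors per nat of ELBO gap (Theorem 4.2).
2. For uniform labeled trees, we determine the exponent of the best validity at every compression level. An equivariant model with four latent coordinates per node attains it (Theorem 4.4). With an ideal prior, the $\beta$-weighted objective jumps from nearly lossless to collapsed at $\beta=1+(1-\log 2+o(1))/\log n$ (Corollary 4.5).
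3. For 2-connected planar graphs, we bound the number of missed edges linearly in the ELBO gap and the distance to a triangulation (Theorem 4.6). Uniform DAGs, in contrast, can be generated exactly while almost every edge is left undecided (Proposition 4.7).

*On trees, an edge-wise decoder can thus leave a constant fraction of the edges to chance only by making valid samples exponentially rare.*

## 2 Related work

**Graph autoencoders** Edge-wise decoders go back to [2, 3]. Their difficulty with validity is well documented empirically and has been addressed by regularization [4]. The theory in [1] concerns whether Laplacian encodings suffice for reconstruction, while we ask whether reconstruction is necessary. We use the standard decomposition of the ELBO into rate and distortion [5].

**Edge-independent models** The closest lower bounds are due to Chanpuriya et al. [6, 7]. They show that edge-independent and related models cannot produce many triangles or short cycles unless their samples overlap. Such bounds give no obstruction for trees, which have no cycles. Jamadandi et al. [8] analyze a different effect of independence, which arises from the prior of discrete diffusion.

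**Spanning trees** Bounding spanning-tree counts through closed walks is due to McKay [9] and Lyons [10]. We combine this idea with Vontobel's description of the Bethe approximation by random covers [11], following the strategy of Ruozzi [12]. Bethe approximations of determinants appear in [13]. Anari et al. [14] bound the entropy of log-concave distributions on matroid bases from below by half the sum of the marginal entropies, and from above by that sum. For spanning trees, Theorem 4.1 improves the upper bound by an optimal multiple of the total variance. Product approximations of uniform spanning trees are also studied by Mészáros and Peled [15]. We are not aware of an earlier statement of Theorem 4.1 or of the resulting trade-off.

## 3 Background

**Notations** Graphs are simple, have node set $[n]$, and are identified with their edge sets. The letter $e$ ranges over node pairs, which are ordered only for DAGs, and $\mathrm e$ is Euler's number. Logarithms are natural, and $0\log0=0$. We write $H$ for entropy, $h$ for binary entropy, and $\mathrm{kl}(q\|p)$ for the KL divergence between Bernoulli laws. For $p=(p_e)$, let $P_p$ be the law of the graph containing each $e$ independently with probability $p_e$. Throughout,
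$$\kappa:=1-\log2\approx0.3069,\qquad \mathrm e^{-\kappa}=2/\mathrm e .$$

The *total correlation* of a law $\nu$ on graphs with edge marginals $q_e$ is $\mathrm{TC}(\nu):=\sum_e h(q_e)-H(\nu)$. Expanding $\log P_p$ gives
$$\mathrm{KL}(\nu\|P_p)=\mathrm{TC}(\nu)+\sum_e\mathrm{kl}(q_e\|p_e).\tag{1}$$

### 3.1 Edge-wise autoencoders

An *autoencoder* for a random graph $G$ consists of a latent $Z$, jointly distributed with $G$, and a measurable decoder $z\mapsto p(z)$. Each $p_e(z)$ may depend on the entire latent. This covers LG-VAE after averaging its predictions for $(i,j)$ and $(j,i)$, which does not increase its cross-entropy. The argmax reconstruction is $\hat G:=\{e:p_e(Z)>1/2\}$.

Let $\nu_Z$ be the law of $G$ given $Z$, with marginals $q_e(Z)$. We define the *rate*, the number of *undecided edges*, and the *gap* by
$$R:=I(G;Z),\qquad D:=\mathbb E\sum_e q_e(Z)\big(1-q_e(Z)\big),\qquad \Gamma:=\mathbb E\,\mathrm{KL}(\nu_Z\|P_{p(Z)}).$$
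If $\tilde G$ is a second draw from $\nu_Z$, then $D=\mathbb E|G\setminus\tilde G|$. The best possible reconstruction from $Z$ has between $D$ and $2D$ wrong entries in expectation.

The expected cross-entropy is $\mathcal L_{\rm edge}=H(G\mid Z)+\Gamma$. For a prior $\pi$, the expected KL term is $\mathcal L_{\rm KL}=R+\mathrm{KL}(\mathrm{law}(Z)\|\pi)$. Hence the negative ELBO satisfies
$$\mathcal L_{\rm edge}+\mathcal L_{\rm KL}=H(G)+\Gamma+\mathrm{KL}(\mathrm{law}(Z)\|\pi).$$
So $\Gamma$ is the part of the ELBO gap that even a perfect latent diffusion model cannot remove.

### 3.2 Samplers

A *sampler* draws a latent $z$ from an arbitrary prior $\pi$, draws a graph from $P_{p(z)}$, and accepts or rejects the pair by any rule. Let $v>0$ be its acceptance probability. If it rejects exactly the invalid graphs, then $v$ is the usual validity score.

The accepted pair $(G,Z)$, together with $p$, is an autoencoder. We use it to define $R$, $D$, and $\Gamma$ for the sampler. The accepted pair has density at most $1/v$ with respect to the proposed pair, so the chain rule for the KL divergence gives
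$$\Gamma\le\log(1/v).\tag{2}$$

## 4 The price of lossy reconstruction

We address the three questions in order. All proofs are in Appendix A.

### 4.1 Q1: A sharp bound for trees

By (1), the gap is at least the total correlation that remains once the latent is known. The edge count alone forces little correlation: a uniformly random half of $m$ pairs has total variance $m/4$ but total correlation $O(\log m)$. For trees, the total correlation is at least proportional to the variance. Define
$$\psi(q):=-q\log2-(2-q)\log(1-q/2).$$

**Theorem 4.1.** *Every law $\nu$ on trees with node set $[n]$ and edge marginals $q_e$ satisfies*
$$\mathrm{TC}(\nu)\ \ge\ \sum_e\psi(q_e)\ \ge\ \kappa\sum_e q_e(1-q_e).$$

Since $\nu$ is arbitrary, the theorem applies to the posterior of any encoder.

**Theorem 4.2.** *Every autoencoder for a random tree satisfies*
$$\Gamma\ge\kappa D\qquad\text{and}\qquad \mathbb E|G\triangle\hat G|\le7\,\Gamma .$$
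*Every sampler that accepts only trees satisfies*
$$v\le(2/\mathrm e)^{D}.$$
*The constants $\kappa$ and $2/\mathrm e$ are optimal.*

For example, a sampler with validity at least 98% has $D<0.07$, whatever $n$ is. Even one that rejects 99% of its outputs has $D<15.1$.

There is also a version that can be evaluated directly on a decoder's output.

**Corollary 4.3.** *For all edge probabilities $p$,*
$$P_p(\text{the graph is a tree on }[n])\le\exp\Big(-(1-2/\mathrm e)\sum_e p_e(1-p_e)\Big),$$
*and the constant $1-2/\mathrm e$ is optimal.*

### 4.2 Q2: The exact trade-off for uniform trees

Let $G$ be uniform among the $n^{n-2}$ trees on $[n]$. A lossless latent then has rate $(n-2)\log n$.

**Theorem 4.4.** *Fix $\delta\in[0,1]$ and let $n\to\infty$.*

*(a) Every autoencoder for the uniform tree with $R\le(1-\delta+o(1))\,n\log n$ has $\Gamma\ge\kappa\delta n-o(n)$. Every sampler with such a rate whose accepted graph is a uniform tree has $v\le(2/\mathrm e)^{\delta n-o(n)}$.*

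*(b) There is a sampler that rejects exactly the non-trees, outputs an exactly uniform tree, and has*
$$R=(1-\delta+o(1))\,n\log n,\qquad D=\delta n+o(n),\qquad v=(2/\mathrm e)^{\delta n+o(n)}.$$
*Its latents lie in $\mathbb R^{n\times4}$, the law of $Z$ given $G$ is permutation-equivariant, and $p_{ij}$ is a fixed function of rows $i$ and $j$.*

The construction cuts the tree at random and forgets the interior of some large pieces. The decoder redraws a forgotten piece of size $j$ with edge probability $2/j$.

The optimal gap is linear in $\delta$, so away from one critical weight the training objective favors an endpoint. Let $J_\beta:=\mathcal L_{\rm edge}+\beta R$. This is the objective of [1] for graphs without features, with the Gaussian prior replaced by the ideal one.

**Corollary 4.5.** *Let $\beta_n>0$, and consider autoencoders for the uniform tree whose $J_{\beta_n}$ is within $o(n)$ of the infimum over all autoencoders.*

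- *If $\limsup(\beta_n-1)\log n<\kappa$, then $\mathbb E|G\triangle\hat G|=o(n)$.*
- *If $\liminf(\beta_n-1)\log n>\kappa$, then $R=o(n\log n)$ and $D=n-o(n)$.*

### 4.3 Q3: Extending to planar graphs and DAGs

Planarity alone forces nothing, since the edges of a fixed planar graph can be kept independently. However, the Planar benchmark consists of Delaunay triangulations [16]. These are 2-connected and have small *defect* $s(G):=3n-6-|G|$, equal to the number of convex-hull points minus three.

**Theorem 4.6.** *There is an absolute constant $C$ such that every autoencoder for a random 2-connected planar graph on $n\ge4$ nodes satisfies*
$$\mathbb E|G\setminus\hat G|\le C\big(\Gamma+\mathbb E s(G)\big),\qquad H(G)-R\le C\big(\Gamma+\mathbb E s(G)\big)\log n+Cn.$$

Suppose that the accepted graphs of a sampler are of this kind, with $\mathbb E s(G)=o(n)$. By (2), saving $\delta n\log n$ nats for a fixed $\delta>0$ again makes acceptance exponentially unlikely. Acyclicity behaves differently.

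**Proposition 4.7.** *There is a sampler that never rejects, outputs an exactly uniform DAG on $[n]$, and has $\Gamma=0$, $R=O(n\log n)$, and $D=n^2/8-O(n\log n)$.*

A lossless latent for this distribution needs rate at least $\binom n2\log2$.

## 5 Limitations and possible remedies

First, our validity bounds concern independently sampled edges, while LG-VAE uses an argmax at inference. An argmax decoder can be valid and inaccurate at once, for instance by always returning the same tree. For such decoders, our results bound the error in terms of the ELBO gap. Secondly, rates and errors refer to a fixed node order, as does the loss in [1]. Thirdly, the constant in Theorem 4.6 is very large, so that result is of asymptotic interest only, and it does not bound spurious edges. Finally, our constructions are not trained networks, and uniform DAGs are much denser than the benchmark DAGs.

The obstruction for trees can be avoided by changing the output layer. Let the latent mark a uniformly random root, and let every other node choose a uniformly random parent among the other $n-1$ nodes. Each tree arises from exactly one such choice. The output is therefore a tree with probability $n^{n-2}/(n-1)^{n-1}\sim\mathrm e/n$, and the accepted tree is uniform and independent of the root. At rate zero, replacing a sigmoid per entry by a softmax per row thus raises validity from $(2/\mathrm e)^{n+o(n)}$ to order $1/n$.

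## 6 Conclusion

We quantified the principle that graph autoencoders must be nearly lossless. For edge-wise decoders on trees, the optimal cost of an undecided edge is $1-\log2$ nats, and on uniform trees this cost is attained at every compression level. A weaker form holds for nearly triangulated 2-connected planar graphs, while acyclicity alone imposes no cost. For trees, substantial lossy compression with a small ELBO gap requires a decoder that couples its edges.

## A Proofs

### A.1 The entropy of a random tree

We begin with the scalar inequalities. Put $g(x):=-x\log x+(1-x)\log(1-x)$ and $\Phi:=h-\psi$. Direct substitution shows that
$$\Phi(q)=2g(q/2)-(1-q)\log(1-q).$$

**Lemma A.1.**

*(i) If $x,y\ge0$ and $x+y\le1$, then $g(x)+g(y)\le2g\big(\tfrac{x+y}2\big)$.*

*(ii) The function $\Phi$ is concave on $[0,1]$.*

*(iii) For $q\in[0,1]$, we have $\psi(q)\ge\kappa q(1-q)$.*

*Proof.* (i) We have $g'(x)=-2-\log(x(1-x))$. For $0<x<y$ with $x+y\le1$,
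$$y(1-y)-x(1-x)=(y-x)(1-x-y)\ge0,$$
so $g'(x)\ge g'(y)$. Moving $x$ and $y$ toward their mean therefore does not decrease $g(x)+g(y)$. Continuity covers the case $x=0$.

(ii) We have $\psi'(q)=\kappa+\log(1-q/2)$ and $\psi''(q)=-1/(2-q)$. Hence $\Phi''(q)=-\frac1{q(1-q)}+\frac1{2-q}<0$.

(iii) Let $f(q)=\psi(q)-\kappa q(1-q)$. Then $f(0)=f'(0)=f(1)=0$. The function $f''(q)=2\kappa-1/(2-q)$ decreases from a positive to a negative value, so $f$ is first convex and then concave. On the convex part, $f\ge0$ because $f(0)=f'(0)=0$. On the concave part, $f\ge0$ because this holds at both endpoints. ∎

For positive weights $w_e$ on the complete graph, let $\tau(w):=\sum_T\prod_{e\in T}w_e$, where $T$ ranges over trees on $[n]$.

**Lemma A.2.** *For $n\ge2$ and all positive weights,*
$$\log\tau(w)\le\sum_e\max_{x\in[0,1]}\big(x\log w_e+\Phi(x)\big).$$

*Proof.* An *$N$-lift* replaces each node $i$ by a fiber of $N$ copies. It replaces each pair $ij$ by a perfect matching between the two fibers, whose edges have weight $w_{ij}$. We call node $n$ and its copies roots.

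*Step 1: Every lift has a large determinant.* Let $L$ and $\tilde L$ be the weighted Laplacians of the base graph and of a lift, with the rows and columns of the roots deleted. Write $L=\Delta(I-M)$ and $\tilde L=\tilde\Delta(I-\tilde M)$, where $\Delta$ and $\tilde\Delta$ are the diagonals. Then $\det\tilde\Delta=(\det\Delta)^N$.

Every non-root is adjacent to a root, so $M$ and $\tilde M$ are nonnegative with row sums below one. Thus
$$\log\det(I-M)=-\sum_{k\ge1}\frac{\operatorname{tr}M^k}{k},$$
and likewise for $\tilde M$. A closed walk in the lift projects to a closed walk of the same weight, and each walk has exactly $N$ lifts. Hence $\operatorname{tr}\tilde M^k\le N\operatorname{tr}M^k$. With the matrix-tree theorem, this gives
$$\det\tilde L\ge(\det L)^N=\tau(w)^N.\tag{3}$$

*Step 2: Relaxing acyclicity.* By the same theorem, $\det\tilde L$ is the total weight of the spanning trees of the lift with all roots identified. Orient such a tree toward the root. Every non-root then selects one incident edge, and no edge is selected from both ends. Let $Y$ be the total weight of all selections with this property, so that $\det\tilde L\le Y$.

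*Step 3: Averaging over lifts.* Choose the matchings independently and uniformly. A selection is specified by letting each copy of each $i\ne n$ name a node $j\ne i$. Let $k_{ij}$ count the copies of $i$ that name $j$, with $k_{nj}=0$. The number of selections with given counts is
$$\prod_{i\ne n}\frac{N!}{\prod_{j\ne i} k_{ij}!}.$$
For a pair $ij$, put $a=k_{ij}$ and $b=k_{ji}$. The probability that no edge above $ij$ is selected twice is zero if $a+b>N$. Otherwise it is
$$\binom{N-b}{a}\Big/\binom Na=\frac{(N-a)!\,(N-b)!}{N!\,(N-a-b)!}.$$
These events are independent across pairs.

Set $x_{ij}=k_{ij}/N$ and $y_{ij}=x_{ij}+x_{ji}$. By Stirling's formula, counts with all $y_{ij}\le1$ contribute to $\mathbb EY$ a term whose logarithm is
$$N\sum_{i<j}\Big(y_{ij}\log w_{ij}+g(x_{ij})+g(x_{ji})-(1-y_{ij})\log(1-y_{ij})\Big)+O_n(\log N).$$
By Lemma A.1(i), each summand is at most $y_{ij}\log w_{ij}+\Phi(y_{ij})$. There are at most $(N+1)^{n^2}$ choices of counts, so (3) yields
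$$N\log\tau(w)\le\log\mathbb EY\le N\sum_e\max_{x\in[0,1]}\big(x\log w_e+\Phi(x)\big)+O_n(\log N).$$
Divide by $N$ and let $N\to\infty$. ∎

**Proof of Theorem 4.1.** The case $n=1$ is trivial. Otherwise, choose any $y_e\in(0,1)$ and set $\log w_e=-\Phi'(y_e)$. By concavity, the maximum in Lemma A.2 is attained at $y_e$.

The KL divergence from $\nu$ to the law $T\mapsto\prod_{e\in T}w_e/\tau(w)$ is nonnegative, so $H(\nu)+\sum_eq_e\log w_e\le\log\tau(w)$. Together with Lemma A.2, this gives
$$H(\nu)\le\sum_e\big(\Phi(y_e)+(q_e-y_e)\Phi'(y_e)\big).$$
Let $y_e\to q_e$. The singularities of $\Phi'$ at $0$ and $1$ are logarithmic, so the second term tends to zero even when $q_e\in\{0,1\}$. Hence $H(\nu)\le\sum_e(h(q_e)-\psi(q_e))$, which is the first inequality. The second is Lemma A.1(iii). ∎

### A.2 Gap, reconstruction, and validity

For $j\ge3$, let $v_j$ be the probability that the Erdős–Rényi graph on $j$ nodes with edge probability $2/j$ is a tree. Conditioned on this event, it is a uniform tree. Cayley's formula and $\log(1-2/j)\ge-2/(j-2)$ give
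$$v_j=j^{j-2}\Big(\frac2j\Big)^{j-1}\Big(1-\frac2j\Big)^{(j-1)(j-2)/2}\ge\frac1j\Big(\frac2{\mathrm e}\Big)^{j-1}.\tag{4}$$

**Proof of Theorem 4.2.** Applying (1) and Theorem 4.1 to $\nu_Z$ gives
$$\Gamma\ge\mathbb E\sum_e\big(\kappa q_e(1-q_e)+\mathrm{kl}(q_e\|p_e)\big).\tag{5}$$
This implies $\Gamma\ge\kappa D$, and (2) then gives $v\le(2/\mathrm e)^D$.

Let $a$ be the probability, given $Z$, that $\hat G$ is wrong at $e$. Thus $a=q_e$ if $p_e\le1/2$, and $a=1-q_e$ otherwise. In both cases, $q_e(1-q_e)=a(1-a)$ and $|q_e-p_e|\ge a-1/2$.

If $a\le1/2$, the summand in (5) is at least $\kappa a/2\ge a/7$. If $a=1/2+t$ with $t>0$, then Pinsker's inequality and $\kappa>0.3$ bound it below by
$$0.3\Big(\frac14-t^2\Big)+2t^2=\frac a7+\Big(1.7t^2-\frac t7+\frac1{280}\Big)\ge\frac a7,$$
since the quadratic has negative discriminant. Summing proves $\mathbb E|G\triangle\hat G|\le7\Gamma$.

For optimality, take a constant latent, set $p_e=2/n$, and accept exactly the trees. Then $D=(n-1)(1-2/n)$, while $\Gamma=\log(1/v_n)\le\kappa n+\log n$ by (4). ∎

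**Proof of Corollary 4.3.** Let $v$ be the probability in question, which we may assume positive. Let $\nu$ be $P_p$ conditioned on being a tree, with marginals $q_e$. By (1) and Theorem 4.1,
$$\log(1/v)=\mathrm{KL}(\nu\|P_p)\ge\sum_e\big(\kappa q_e(1-q_e)+\mathrm{kl}(q_e\|p_e)\big).$$
We use the Gibbs inequality $\mathrm{KL}(Q\|P)+\mathbb E_Qf\ge-\log\mathbb E_P\mathrm e^{-f}$. Let $Q$ and $P$ be the laws of two independent Bernoulli variables $X,X'$ with parameter $q_e$ and $p_e$, respectively, and let $f=\kappa\mathbf 1[X\ne X']$. This gives
$$2\,\mathrm{kl}(q_e\|p_e)+2\kappa q_e(1-q_e)\ge-\log\big(1-2p_e(1-p_e)(1-2/\mathrm e)\big)\ge2p_e(1-p_e)(1-2/\mathrm e).$$
Summing proves the bound.

For optimality, take $p_e=\mathrm e/n$. Cayley's formula gives $\log(1/v)=(\mathrm e/2-1)n+O(\log n)$, while $\sum_ep_e(1-p_e)=\mathrm en/2+O(1)$. ∎

### A.3 Uniform trees

We need one lemma for each direction of Theorem 4.4.

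**Lemma A.3.** *Every autoencoder for a random tree satisfies $H(G\mid Z)\le D\log n+3n$.*

*Proof.* We use three elementary bounds: $-(1-q)\log(1-q)\le q$, $\;q^2\log(1/q)\le q$, and $q\log(1/q)\le q\log n+1/n$. Splitting $q\log(1/q)$ into a $(1-q)$-fraction and a $q$-fraction, we obtain
$$h(q)\le q(1-q)\log n+2q+1/n.\tag{6}$$
Now use $H(\nu_Z)\le\sum_eh(q_e)$ and $\sum_eq_e=n-1$. ∎

The next lemma is a standard type of estimate for the fragmentation of a random tree [17]. We prove it from the weighted Cayley formula: on $k$ nodes, $\sum_T\prod_{ij\in T}a_ia_j=(\prod_ia_i)(\sum_ia_i)^{k-2}$.

**Lemma A.4.** *Cut each edge of a uniform tree on $[n]$ independently with probability $\rho=(\log n)/\sqrt n$. Call a resulting component a medium piece if its size lies in $[n/\log^4n,\ n/\log n]$. The expected number of nodes outside medium pieces is $O(n/\log n)$.*

*Proof.* Let $X$ be the size of the piece containing node $1$. By symmetry, it suffices to show that this piece fails to be medium with probability $O(1/\log n)$.

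To compute $\mathbb P(X=j)$ for $j\le n/2$, choose the piece and its tree, and contract it to one node. An edge leaving this node has $j$ possible endpoints in the piece and must be cut, so the node gets weight $j\rho$. Therefore
$$\mathbb P(X=j)=\binom{n-1}{j-1}\frac{j^{j-2}(1-\rho)^{j-1}\,j\rho\,(n-j+j\rho)^{n-j-1}}{n^{n-2}}.$$
We have $(n-j+j\rho)^{n-j-1}\le(n-j)^{n-j-1}\mathrm e^{j\rho}$ and $(1-\rho)^{j-1}\mathrm e^{j\rho}\le\mathrm e^\rho$. Stirling's formula then gives
$$\mathbb P(X=j)\le\rho\,\mathrm e^\rho\frac n{n-j}\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}=O(\rho/\sqrt j).$$
Summing yields $\mathbb P(X<n/\log^4n)=O(1/\log n)$.

Next, there are at most $n^{k-1}$ paths with $k$ edges between two given nodes, and each lies in $(k+1)n^{n-k-2}$ trees. The two nodes thus share a piece with probability at most
$$\sum_{k\ge1}\frac{k+1}n(1-\rho)^k\le\frac1{n\rho^2}=\frac1{\log^2n}.$$
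So $\mathbb EX\le1+n/\log^2n$, and Markov's inequality gives $\mathbb P(X>n/\log n)=O(1/\log n)$. ∎

**Proof of Theorem 4.4.** (a) Since $H(G\mid Z)=(n-2)\log n-R$, Lemma A.3 gives
$$D\ge n-\frac R{\log n}-O\Big(\frac n{\log n}\Big).\tag{7}$$
Hence $D\ge\delta n-o(n)$, and Theorem 4.2 applies.

(b) *What is forgotten.* Cut a uniform tree $G$ as in Lemma A.4. List the medium pieces in uniformly random order, and *hide* the longest initial segment of total size at most $\delta n$. Let $j_1,\dots,j_m$ be the sizes of the hidden pieces, so $m\le\log^4n$. Either all medium pieces are hidden, or the hidden size exceeds $\delta n-n/\log n$. Lemma A.4 therefore gives
$$\sum_ij_i\le\delta n,\qquad\mathbb E\sum_ij_i=\delta n-o(n).\tag{8}$$

Let $K$ be the forest of all edges of $G$, including the cut edges, that are not inside a hidden piece. Let $W$ record $K$ and the node sets of the hidden pieces.

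Given the partition into pieces and the cut edges, all choices of trees on the pieces are equally likely. The choice of hidden pieces depends only on the partition and on independent randomness. Hence, given $W$, the hidden pieces carry independent uniform trees.

*Node latents.* Draw an independent uniform permutation $t$ of $[n]$, and root each component of $K$ at its node with the smallest $t$-value. Node $u$ receives the row $(t_u,f_u,c_u,a_u)$, defined as follows.

- The entry $f_u$ is the $t$-value of the parent of $u$, or $t_u$ if $u$ is a root.
- If $u$ lies in a hidden piece of size $j$, then $c_u$ is the smallest $t$-value in that piece and $a_u=2/j$.
- Otherwise, $c_u=t_u$ and $a_u=0$.

The resulting matrix $Z$ determines $W$ and is independent of $G$ given $W$. No step refers to node names, so the encoder is equivariant in law. By (8), and since $\log j_i=(1-o(1))\log n$,
$$H(G\mid Z)=\mathbb E\sum_i(j_i-2)\log j_i=(\delta+o(1))\,n\log n,$$
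$$D=\mathbb E\sum_i(j_i-1)\Big(1-\frac2{j_i}\Big)=\delta n+o(n).$$
These are the claimed values of $R$ and $D$.

*Decoder.* For distinct nodes $u,u'$, set $p_{uu'}=1$ if $f_u=t_{u'}$ or $f_{u'}=t_u$. Otherwise, set $p_{uu'}=a_u$ if $c_u=c_{u'}$, and $p_{uu'}=0$ if not. The output consists of $K$ and an independent Erdős–Rényi graph on each hidden piece.

Contracting the hidden pieces turns $K$ into a tree. The output is therefore a tree exactly when every hidden piece receives a spanning tree, and conditioned on this event its law is $\nu_z$. By (4) and (8), the event has probability
$$v(z)=\prod_iv_{j_i}\ge(2/\mathrm e)^{\delta n}\,n^{-\log^4n}.$$

*Prior.* Choose $\pi(z)$ proportional to $\mathbb P(Z=z)/v(z)$. The accepted pair then has exactly the law of $(G,Z)$ constructed above, and
$$v=\sum_z\pi(z)v(z)\ge(2/\mathrm e)^{\delta n+o(n)}.$$
Part (a) gives the matching upper bound. ∎

**Proof of Corollary 4.5.** Write $\beta=\beta_n$. We use two forms of the objective,
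$$J_\beta=\beta H(G)+\Gamma-(\beta-1)H(G\mid Z)=H(G)+\Gamma+(\beta-1)R.$$

In the first case, fix $b\in(0,\kappa)$ with $\beta-1\le b/\log n$ for large $n$. Lemma A.3 and Theorem 4.2 give
$$J_\beta\ge\beta H(G)+(1-b/\kappa)\Gamma-o(n).$$
The choice $Z=G$ attains $\beta H(G)$. Hence $\Gamma=o(n)$, and Theorem 4.2 bounds the error.

In the second case, fix $b>\kappa$ with $\beta-1\ge b/\log n$ for large $n$. Theorem 4.2 and (7) give
$$J_\beta\ge H(G)+\kappa n+(b-\kappa)R/\log n-o(n).$$
By (4), a constant latent with $p_e=2/n$ attains at most $H(G)+\kappa n+\log n$. Hence $R=o(n\log n)$. Finally, (7) and $D\le n-1$ give $D=n-o(n)$. ∎

### A.4 Planar graphs

Call a non-edge of a planar graph *addable* if adding it preserves planarity. We first show that a small defect confines the addable pairs to few nodes.

**Lemma A.5.** *In a 2-connected planar graph $G$ with $n\ge4$ nodes and defect $s$, at most $6s$ nodes are endpoints of addable pairs.*

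*Proof.* Call an edge $ab$ *separating* if $G-\{a,b\}$ is disconnected. We claim that a 2-connected planar graph of defect $s$ has at most $s$ separating edges, and argue by induction on the number of nodes.

If $ab$ is separating, write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are smaller induced subgraphs that share exactly the nodes $a$ and $b$. Both are 2-connected, and their defects sum to $s-1$. Let $cd$ be another separating edge, say in $G_1$. The graph $G_2-\{c,d\}$ is connected, since at most one node of $G_2$ is removed, and it meets $G_1-\{c,d\}$. So $cd$ separates $G_1$, and the claim follows.

Now fix an embedding of $G$. Euler's formula gives $\sum_f(|f|-3)=s$, where $|f|$ is the length of the face $f$. The non-triangular faces therefore have total length at most $4s$, and contain at most $4s$ nodes.

Let $u$ be any other node. Its faces form a wheel with center $u$ and at least three spokes. Suppose that $ux$ is addable, and embed $G+ux$. Wheels are 3-connected, so by Whitney's theorem their face boundaries do not depend on the embedding. Thus $x$ lies in a face of the wheel bounded by a triangle $uab$, which is also a face of the fixed embedding.

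Delete the nodes of the wheel from $G$, and consider the component containing $x$. Its neighbors in $G$ lie in $\{u,a,b\}$. They do not include $u$, because all neighbors of $u$ are on the wheel. So $ab$ is separating. Each separating edge borders two faces, so there are at most $2s$ such nodes $u$. ∎

**Lemma A.6.** *There is an absolute constant $C_0$ such that every law $\nu$ on 2-connected planar graphs with $n\ge4$ nodes and edge marginals $q_e$ satisfies*
$$\sum_{e:\,q_e\le3/4}q_e\le C_0\big(\mathrm{TC}(\nu)+\mathbb E_\nu s(G)\big).$$

*Proof.* Call $e$ *light* if $q_e\le3/4$. We delete a few random light edges and use Lemma A.5 to show that they are cheap to guess.

For each $G$, fix an embedding, and let $\ell(G)$ be its number of light edges. At most $4s(G)$ edges lie on non-triangular faces, and every other edge shares a face with at most four edges. We can therefore greedily fix a set $M(G)$ of light edges, each bordering two triangles and no two on a common face, with
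$$|M(G)|\ge\big(\ell(G)-4s(G)\big)/5.\tag{9}$$

Draw $G\sim\nu$. Let $F$ contain each edge of $M(G)$ independently with probability $\varepsilon=\mathrm e^{-37}$, and put $G'=G\setminus F$. Each deletion merges two triangles into a face bounded by a 4-cycle. All faces of $G'$ are thus bounded by cycles, so $G'$ is 2-connected. Its defect is $s(G)+|F|$.

Let $A(G')$ be the set of light addable pairs of $G'$, and note that $F\subseteq A(G')$. By planarity, the marginals of the pairs inside any node set $S$ sum to at most $3|S|$. Lemma A.5 therefore gives
$$\sum_{e\in A(G')}q_e\le18\big(s(G)+|F|\big).$$

The true probability of $(G',F)$ is $\nu(G)\,\varepsilon^{|F|}(1-\varepsilon)^{|M(G)|-|F|}$, where $G=G'\cup F$. We compare it with the following law $Q$. Draw $G'\sim P_q$, and put each $e\in A(G')$ into $F$ independently with probability $q_e$, where $A(G')=\emptyset$ for non-planar $G'$. Since $1-x\ge\mathrm e^{-2x}$ on $[0,3/4]$, every pair in the support of the true law satisfies
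$$Q(G',F)=P_q(G)\prod_{e\in A(G')}(1-q_e)\ge P_q(G)\,\mathrm e^{-36(s(G)+|F|)}.$$
The KL divergence from the true law to $Q$ is nonnegative, so
$$0\le\mathrm{TC}(\nu)-h(\varepsilon)\,\mathbb E|M(G)|+36\,\mathbb Es(G)+36\varepsilon\,\mathbb E|M(G)|.$$
As $h(\varepsilon)\ge37\varepsilon$, we get $\varepsilon\,\mathbb E|M(G)|\le\mathrm{TC}(\nu)+36\,\mathbb Es(G)$. Combining this with (9) bounds $\mathbb E\ell(G)$, which is the sum in the statement. ∎

**Proof of Theorem 4.6.** Condition on $Z$, and let $\lambda$ be the sum of the light marginals of $\nu_Z$. By Lemma A.6 and (1), $\mathbb E\lambda\le C_0(\Gamma+\mathbb Es(G))$.

Light pairs contribute at most $\lambda$ missed edges in conditional expectation. Any other pair can be missed only if $q_e>3/4$ and $p_e\le1/2$. In that case, Pinsker's inequality gives $\mathrm{kl}(q_e\|p_e)\ge1/8$. Hence $\mathbb E|G\setminus\hat G|\le\mathbb E\lambda+8\Gamma$.

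For the second bound, use (6) for light pairs and $h(q_e)\le\log2\le q_e$ for the others. Since $\sum_eq_e\le3n$, we obtain
$$H(G)-R=H(G\mid Z)\le(\mathbb E\lambda)\log n+7n.\qquad∎$$

### A.5 DAGs

**Proof of Proposition 4.7.** We use the classical layering behind uniform DAG samplers; see [18]. Let $G$ be a uniform DAG. The *level* of a node is the length of the longest directed path ending at it. Let $Z$ record all levels and all edges between consecutive levels.

Every edge increases the level. Call an ordered pair *free* if it increases the level by at least two. Adding or deleting free edges preserves both acyclicity and $Z$. Given $Z$, the free pairs are therefore independent fair coins, and all other pairs are determined. With $\pi=\mathrm{law}(Z)$ and $p=q$, the sampler is exact, never rejects, and has $\Gamma=0$.

Let $n_i$ be the level sizes and $Y=\sum_i\binom{n_i}2$. There are at least $2^{\binom n2}$ DAGs and at most $n^n$ level assignments. At most $2^{\binom n2-Y}$ DAGs have a given assignment. Thus
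$$\binom n2\log2\le H(G)\le n\log n+\Big(\binom n2-\mathbb EY\Big)\log2,$$
so $\mathbb EY=O(n\log n)$.

The number of pairs in consecutive levels is $\sum_in_in_{i+1}\le\sum_in_i^2=2Y+n$. It follows that $R=H(Z)=O(n\log n)$, and that the expected number of free pairs is $\binom n2-O(n\log n)$. Each free pair contributes $1/4$ to $D$. ∎
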